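# Entropy against dissipation in a knowledge-dynamics model: root-n recovery from passive logs above a sharp threshold, zero information below it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostanian and Beklaryan model learning by a dissipative differential system. They recover its parameters under designed excitation, fail to do so on observational logs, and suggest that a sharp boundary separates the two regimes. We locate such a boundary for binary responses with an unknown increasing response curve. It runs through the class of passive schedules, at the point where the entropy rate of practice equals the dissipation rate.

For a set $R$ of concepts, let $h_R$ be the entropy rate of the practice they receive and $\chi_R$ their total dissipation rate. For every transfer matrix and almost every vector of forgetting rates, an item has zero efficient Fisher information about exactly those forgetting rates that belong to the minimiser of $h_R-\chi_R$. It has positive definite information about the rates of all its other concepts.

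For single-concept items the theorem also covers tutors that react to the responses. If $h>\chi$, an explicit estimator recovers all rates from one log of length $n$ with error of order $n^{-1/2}$. If $h<\chi$, no estimator does.

**Keywords:** dissipative systems; practical identifiability; learning dynamics; entropy; semiparametric information; iterated function systems

## 1. Introduction

Forgetting is never observed directly. Mastery rises with practice, spreads between concepts and decays with time. It leaves only a sequence of right and wrong answers, tied to it by a response curve whose shape is unknown. A fitted forgetting rate may therefore describe the learner, or it may describe the curve that the analyst assumed.

Kostanian and Beklaryan [1] study this inverse problem for a dissipative model with mechanistic parameters. They prove identifiability for two concepts when mastery is observed exactly and the schedule contains rest and isolated practice. On observational logs, their controls show that the fitted forgetting rates mostly reflect topic difficulty. They attribute the difference to the design of observation, and note that their theorem does not imply the failure. The central question is left open: which passive logs contain information about forgetting?

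We answer it without assuming a form for the response curve. The answer has two sides.

A schedule produces distinct histories at its entropy rate $h$, and the dynamics contract the state space at a rate $\chi$. When $h<\chi$, the state has room to encode the whole history. A small change of the forgetting rate then only relabels the states, and a change of the response curve undoes it to first order.

When $h>\chi$, different histories must arrive at the same state. They have the same error probability whatever the response curve may be. We show that every perturbation of the rates breaks some of these coincidences, and that this is enough for estimation at the parametric rate.

**Contributions**

1. An exact criterion, for any number of concepts and any transfer matrix, that decides which forgetting rates have positive information (Theorem 1).
2. For single-concept items under adaptive tutors, a root-$n$ estimator above the threshold and a proof that none exists below it (Theorem 2).
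3. Consequences for data collection, including an example in which interleaved and blocked practice with equal topic frequencies fall on opposite sides of the boundary (Section 4.4).

Section 2 reviews earlier work and Section 3 sets out the model. Sections 4 and 5 contain the theorems, and Section 6 discusses their scope. The longer arguments are in the appendices.

## 2. Related work

### 2.1 Identifiability in student modelling

Identifiability of Bayesian Knowledge Tracing is examined in [4,5]. For the present model, a companion analysis is reported in [1]; we rely on the summary given there. It treats discrete observations of arbitrarily many concepts, and shows that stationary observations confound forgetting with item location under a logistic curve. Those results concern designed or stationary regimes. We treat fluctuating schedules and an unknown curve. That conclusions about forgetting can depend on the curve was stressed by Loftus [2]; see also [3].

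### 2.2 Estimation under an unknown link

The information formula (4) below is the usual one for index models [6,7]. That theory starts from a continuously distributed regressor and assumes that the information is nonsingular. Our input takes finitely many values, and nonsingularity is the question. Bai and Reyland [8] identify Wiener systems with a monotone nonlinearity under white-noise input. Parameters that are identified but have zero information go back to Chamberlain [9]; see also [10]. We know of no earlier result that characterises positive information by the entropy of the input.

### 2.3 Overlapping contractions

Karlin [11] observed that linear learning models can have singular stationary laws. The ratio $h/\chi$ governs the dimension of such laws [12–14]. Recent advances cover diagonal systems [15] and exact overlaps on the line [16]. Absolute continuity for typical parameters is known for self-similar measures [17] and, under transversality, for parameter-dependent Gibbs measures [18].

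These results describe the law of the state. Information depends on something else, namely whether the parameter derivative of the state is a function of the state. We use absolute continuity only as a tool, and obtain the version we need by the method of De Philippis and Rindler [19], in the Carnot-group form of [20]. Amplifying near-coincidences by concatenation is an idea used in [21]. Our criterion resembles the Slepian–Wolf conditions [22], with each concept acting as an encoder of rate $\chi_i$.

## 3. The model

### 3.1 State and governing equation

Mastery $k(t)\in[0,1]^K$ follows the deterministic equation of [1],
$$\dot k=A\phi(p)\odot(1-k)-\Lambda\odot k. \tag{1}$$
Time is divided into unit slots. In slot $t$ the learner performs an activity $J_t$ from a finite set $\mathcal J$, and activity $j$ has practice vector $p_j$. Put
$$u_{ij}=[A\phi(p_j)]_i,\qquad s_{ij}=\Lambda_i+u_{ij}.$$
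We assume that all $s_{ij}$ lie in $(1/L,L)$.

The deficit $x_i=(1-k_i)/\Lambda_i$ satisfies $\dot x_i=1-s_{ij}x_i$. One slot of activity $j$ therefore acts on $[0,L]^K$ by
$$f_j(x)=D_jx+b_j,\qquad D_j=\operatorname{diag}(e^{-s_{ij}})_i,\qquad (b_j)_i=\frac{1-e^{-s_{ij}}}{s_{ij}}. \tag{2}$$
We take $s=(s_{ij})$ as the parameter. If an activity $0$, such as rest, is known not to act on concept $i$, then $\Lambda_i=s_{i0}$ and $u_{ij}=s_{ij}-s_{i0}$. Some such anchor is needed, since only the sums appear in (2).

A *history* is a sequence $\omega=(\omega_1,\omega_2,\dots)$ of activities, the most recent first. For a word $w=w_1\cdots w_n$ write $f_w=f_{w_1}\circ\dots\circ f_{w_n}$, with linear part $D_w$. The current state is $x(\omega)=\lim_n f_{\omega_1\cdots\omega_n}(0)$, so that $x(w\omega)=f_w(x(\omega))$. Explicitly,
$$x_i(\omega)=\int_0^\infty e^{-\Lambda_i t}\exp\Big(-\int_0^t u_{i\omega_{\lceil t'\rceil}}\,dt'\Big)\,dt. \tag{3}$$
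The state is analytic in the parameters. Histories that agree in $n$ places have exponentially close states, and the same holds for each parameter derivative.

For a set $R$ of concepts, the *exposure history* $\omega^R$ is the sequence of vectors $(u_{i\omega_n})_{i\in R}$, $n\ge1$. We use the same notation for words. By uniqueness of the Laplace transform in (3), $x_i(\omega)$ and $x_i(\omega')$ coincide as functions of $\Lambda_i$ only if $\omega^i=\omega'^i$.

### 3.2 Observation model

Each slot yields a binary response $Y_t$, with $Y_t=1$ denoting an error. Ungraded activities are assigned an independent coin toss. Fix a graded activity $\star$, called the *item*, which draws on a set $Q$ of concepts. From now on $x=(x_i)_{i\in Q}$. Given the past and $J_t=\star$, an error has probability $g(x)$, where $x$ is the state at the start of the slot.

The link $g$ is unknown. It belongs to the class $\mathcal G$ of $C^2$ functions on $[0,L]^Q$ with
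$$\eta<g<1-\eta,\qquad \partial_ig>\eta,\qquad \|g\|_{C^2}<1/\eta,$$
for a small fixed $\eta$. Every other item has its own link of this kind. The logistic model of [1] is a special case.

### 3.3 Practice schedules

A *policy* draws the next activity from a law that may depend on all past activities and responses. We require two properties.

- **(P) Positivity.** Every activity has probability at least $c>0$ after every past.
- **(M) Fading memory.** If two pasts agree in their last $n$ slots, the probabilities differ by an amount exponentially small in $n$.

The policy is *exogenous* if it ignores the responses. Independent draws and Markov chains with positive transitions are examples. A tutor that reacts to recent errors, with some randomisation, satisfies (P) and (M) without being exogenous.

The process $(J_t,Y_t)$ has a positive Hölder transition kernel. It therefore has a unique stationary law, which is ergodic, and its transition operator contracts Hölder functions exponentially [23,24]. Let $\mu$ be the stationary law of $\omega$. We use three standard properties.

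- **(F1)** The laws of the future after any two pasts are equivalent, with density in $[1/C,C]$. In particular, the joint law of past and future is within a constant factor of the product law.
- **(F2)** If an event $B$ depends only on slots at least $l$ steps ahead, then $|P(B\mid\text{past})-P(B)|\le C\kappa^lP(B)$, with $\kappa<1$.
- **(F3)** For each Hölder norm on histories, $|\mu_\Lambda(\varphi)-\mu_{\Lambda'}(\varphi)|\le C|\Lambda-\Lambda'|\,\|\varphi\|$. The analogous bound holds for a uniform change of the link.

Property (F1) follows by multiplying ratios of one-step probabilities. Property (F3) follows from $\mu'(\varphi)-\mu(\varphi)=\sum_n\mu'((\mathsf P'-\mathsf P)\mathsf P^n\varphi)$, applied to the two joint chains with transition operators $\mathsf P,\mathsf P'$.

By (P), an identity that holds $\mu$-almost surely also holds at $w\omega$, for every word $w$ and almost every $\omega$.

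### 3.4 Estimation problem

The policy's factors in the likelihood involve neither $s$ nor the links. Write $E_\star$ for expectation given that the current activity is $\star$. By (P), the corresponding law of $\omega$ is equivalent to $\mu$.

Let $\partial_v$ denote the derivative with respect to $s$ in a direction $v=(v_{ij})_{i\in Q,\,j\in\mathcal J}$. The *efficient information* per response is the least Fisher information over all accompanying perturbations $\varphi$ of the link:
$$I(v)=\inf_\varphi E_\star\frac{(\nabla g(x)\cdot\partial_vx-\varphi(x))^2}{g(x)(1-g(x))}=E_\star\frac{\operatorname{Var}_\star(\nabla g(x)\cdot\partial_vx\mid x)}{g(x)(1-g(x))}. \tag{4}$$
Thus $I(v)=0$ exactly when $\nabla g(x)\cdot\partial_vx$ is almost surely a function of $x$.

## 4. Practical identifiability

### 4.1 Excitation conditions

For $R\subseteq Q$, let $h_R$ be the entropy rate of $\omega^R$, in nats per slot. Put
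$$\chi_R=\sum_{i\in R}\big(\Lambda_i+E\,u_{iJ_0}\big),\qquad \Phi(R)=h_R-\chi_R,\qquad \Phi(\emptyset)=0. \tag{5}$$
The number $\chi_R$ is the mean rate at which (1) contracts volume in the coordinates $R$. The function $\Phi$ is submodular.

Throughout this section $A$, $\phi$, the links and the policy are fixed, and **either the policy is exogenous or $|Q|=1$**. "Almost every $\Lambda$" refers to Lebesgue measure on $(\Lambda_i)_{i\in Q}$. For an exogenous policy, $\Phi$ has a unique minimiser outside finitely many hyperplanes.

### 4.2 Three lemmas

Call $i\in Q$ *decodable* if $\omega^i$ is almost surely a function of $x$. Let $S$ be the set of decodable concepts and $T=Q\setminus S$. Then $x$ and $(\omega^S,x_T)$ determine each other.

**Lemma 1 (The remaining coordinates have a density).** *For almost every $\Lambda$, the conditional law of $x_T$ given $\omega^S$ is almost surely absolutely continuous.*

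The proof is in Appendix A. We denote the density by $\varrho(\cdot\mid\omega^S)$, with $\varrho=1$ if $T$ is empty.

**Lemma 2 (The decodable set).** *Whenever the conclusion of Lemma 1 holds, $S$ minimises $\Phi$.*

*Proof.* Write $\omega=w\omega'$ with $|w|=n$. By (F1), the mutual information of $w$ and $\omega'$ is bounded in $n$. Hence, for every $R\subseteq Q$,
$$H(w\mid\omega^R)=H(w)-nh_R+o(n).$$

Put $U=Q\setminus R$ and $y=x_U(\omega')$, and let $[\cdot]$ denote the cell in a dyadic grid. Given $w$ and $[x_U]$, the cell $[y]$ takes at most $3^{|U|}/\det(D_w|_U)$ values. Therefore
$$H([x_U]\mid w,\omega'^R)\ge H([y]\mid w,\omega'^R)-n\chi_U-C\ge H([y]\mid\omega'^R)-n\chi_U-C'.$$
By stationarity, $H([y]\mid\omega'^R)=H([x_U]\mid\omega^R)$. So the mutual information of $w$ and $[x_U]$ given $\omega^R$ is at most $n\chi_U+C'$. Let the mesh tend to zero. Since $x$ is a function of $(\omega^R,x_U)$,
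$$H(w\mid x)\ge H(w)-n(h_R+\chi_{Q\setminus R})-o(n). \tag{6}$$

For $R=S$, Bayes' formula and (F1) give
$$P(w\mid\omega^S,x_T)\ge\frac{P(w\mid\omega^S)}{C\det(D_w|_T)}\cdot\frac{\varrho(y\mid\omega'^S)}{\varrho(x_T\mid\omega^S)}.$$
Apply $-n^{-1}\log$ to both sides. The two values of $\varrho$ are positive and finite, and their laws do not depend on $n$. Their contribution thus tends to zero in probability. The other terms are uniformly integrable, because $w$ takes at most $|\mathcal J|^n$ values. It follows that
$$H(w\mid x)\le H(w)-n(h_S+\chi_T)+o(n).$$
Comparison with (6) gives $\Phi(S)\le\Phi(R)$. ∎

A *pair* consists of a word $w$ and a rearrangement $w'$ of it with $w^S=w'^S$. Since $D_w=D_{w'}$, on the coordinates $T$ we have
$$f_w(y)=f_{w'}(y+\tau),\qquad \tau=\tau(w,w')=D_w^{-1}\big(f_w(0)-f_{w'}(0)\big). \tag{7}$$
We call $\tau$ the *offset* of the pair. It is the difference in initial deficit that exactly compensates for reordering the practice. Concatenating two pairs gives
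$$\tau(wz,w'z')=D_z^{-1}\tau(w,w')+\tau(z,z'). \tag{8}$$
For fixed words, (7) and (8) are identities in $s$ and may be differentiated.

**Lemma 3 (Density of offsets).** *For almost every $\Lambda$ with $T\ne\emptyset$, the offsets are dense in $\mathbb R^T$.*

The proof is in Appendix B.

### 4.3 The identifiability theorem

**Theorem 1 (Entropy–dissipation criterion).** *For almost every $\Lambda$ at which $\Phi$ has a unique minimiser $S^*$, the following hold.*

*(a) $I(v)>0$ whenever $v_{ij}\ne0$ for some $i\notin S^*$ and some $j$.*

*(b) $I(v)=0$ whenever $v$ vanishes outside the rows of $S^*$ and $v_{ij}$ depends on $j$ only through $u_{ij}$. In particular, the information about $\Lambda_i$ is zero for every $i\in S^*$, even if all other rates are known.*

*For $Q=\{i\}$, the information is therefore positive definite if $h_i>\chi_i$, and the information about $\Lambda_i$ is zero if $h_i<\chi_i$.*

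*Proof.* By Lemmas 1 and 2, $S=S^*$.

*Step 1 (zero information).* For $v$ as in (b), $\partial_vx$ is a function of $\omega^S$, hence of $x$. This proves (b). From now on assume $I(v)=0$.

*Step 2 (separating the concepts).* Let $\omega,\tilde\omega$ be conditionally independent copies given $x$, and put $d=\partial_vx(\omega)-\partial_vx(\tilde\omega)$. For any word $w$, the histories $w\omega$ and $w\tilde\omega$ have the same state $f_w(x)$, and their derivatives differ by $D_wd$. Since $I(v)=0$, almost surely
$$\nabla g(f_w(x))\cdot D_wd=0\quad\text{for all }w.$$
Taking $w=j^n$ gives $\sum_i\partial_ig(f_j^n(x))\,e^{-ns_{ij}}d_i=0$ for all $n$. The partial derivatives of $g$ lie between $\eta$ and $1/\eta$. For almost every $\Lambda$ the numbers $s_{ij}$, $i\in Q$, are distinct. If $d\neq0$, the most slowly decaying nonzero term would dominate. Hence $d=0$, and $\partial_vx$ is a function of $x$.

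*Step 3 (the derivative of an offset depends only on the offset).* Fix $i\in T$ and write $\partial_vx_i=\psi(\omega^S,x_T)$ with $\psi$ bounded and Borel. Fix a typical value $c$ of $\omega^S$. Put $\psi_c=\psi(c,\cdot)$ and $E=\{\varrho(\cdot\mid c)>0\}$, a bounded set of positive Lebesgue measure.

Differentiating $x(w\omega)=f_w(x(\omega))$ shows that, for all $w$ and almost every $y\in E$,
$$\psi(w^Sc,f_w(y))=(D_w)_{ii}\,\psi_c(y)+(\partial_vf_w)_i(y).$$
For a pair with offset $\tau$, apply this to $(w,y)$ and to $(w',y+\tau)$. The left sides agree. By (7), $(\partial_vf_w)(y)=(\partial_vf_{w'})(y+\tau)+D_w\partial_v\tau$. Hence
$$\psi_c(y+\tau)-\psi_c(y)=\partial_v\tau_i\quad\text{for almost every }y\in E\cap(E-\tau). \tag{9}$$

For an arbitrary $\tau\in\mathbb R^T$, let $\Gamma(\tau)$ be the mean of the left side of (9) over $E\cap(E-\tau)$. Translation is continuous in $L^1$, so $\Gamma$ is defined and continuous near $0$. By (9), $\partial_v\tau_i=\Gamma(\tau)$ for every small offset.

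*Step 4 (rigidity).* Fix a small offset $\tau'=\tau(z,z')$. The vectors $\sigma=D_z^{-1}\tau(w,w')=\tau(wz,w'z)$ are offsets, and they are dense by Lemma 3. Differentiating (8) gives $\Gamma(\sigma+\tau')=\Gamma(\sigma)+\Gamma(\tau')$ for those that are small. By density and continuity, $\Gamma$ is additive near $0$. So $\Gamma(\tau)=\alpha\cdot\tau$ near $0$ for some vector $\alpha$.

Now append one activity $j$ to both words of a pair. The offset becomes $D_j^{-1}\tau$, and the derivative of its $i$th coordinate is $e^{s_{ij}}(\partial_v\tau_i+v_{ij}\tau_i)$. Therefore
$$\alpha\cdot D_j^{-1}\tau=e^{s_{ij}}\big(\alpha\cdot\tau+v_{ij}\tau_i\big)$$
for a dense set of small $\tau$. Comparing the coefficients of $\tau_i$ gives $v_{ij}=0$. This holds for all $i\in T$ and all $j$, which proves (a). ∎

### 4.4 Consequences

**A whole curriculum.** Items have separate links, so their informations add. Under an exogenous policy, and for almost every $\Lambda$, the rates of concept $i$ have positive information exactly when some item uses $i$ and leaves it outside that item's minimiser.

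**Interleaved and blocked practice.** Consider one of 39 equally frequent topics, with no incoming transfer and an illustrative gain $u=0.5$. Then $\chi\approx\Lambda+0.013$.

- If topics are drawn independently, $h\approx0.119$, and the threshold lies at $\Lambda\approx0.106$.
- If the topic occurs in Markov blocks of mean length ten, at the same overall frequency, $h\approx0.026$, and the threshold lies at $\Lambda\approx0.013$.

The rates fitted in [1], from $0.031$ to $0.085$ per step, lie between these values. This is not a reanalysis of those data, but it shows that the boundary falls at a realistic scale.

**Joint items can lose everything.** Suppose two concepts are practised together with probability $1/2$, independently in each slot, and $\chi_1,\chi_2$ are close to $0.4$. Then $h_R=\log2$ for every nonempty $R$. An item on either concept alone is informative. An item on both has $S^*=Q$ and no information about either forgetting rate.

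**The widest range of measurable rates.** By Gibbs' inequality, $h_i-\chi_i\le\log\sum_ue^{-u}-\Lambda_i$, where $u$ runs over the distinct values in row $i$. Equality holds for independent exposures with probabilities proportional to $e^{-u}$. Hence some policy satisfies $h_i>\chi_i$ if and only if $\Lambda_i<\log\sum_ue^{-u}$.

## 5. Estimation from a single log

Let $Q=\{i\}$, and suppose that concept $i$ enters no other link. This is the topic-level setting of [1]. The parameter is $\theta=(s_{ij})_{j}\in\Theta=[1/L,L]^{\mathcal J}$, and we observe $n$ consecutive slots of the stationary process. Write $x_{\vartheta,t}$ for the state in slot $t$ under a trial parameter $\vartheta$, and $1_t$ for the indicator of $J_t=\star$.

### 5.1 The estimator

The law of the state may be very irregular, so the estimator uses no smoothness of it. It tests each trial value at all scales, in the manner of Le Cam [25].

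*Screening.* Compute the states from the initial value $0$, and put
$$\mathcal L_n(\vartheta)=\inf_{\tilde g\in\mathcal G}\frac1n\sum_t1_t\big(Y_t-\tilde g(x_{\vartheta,t})\big)^2,\qquad \hat\Theta=\{\vartheta:\mathcal L_n(\vartheta)\le\min\mathcal L_n+n^{-1/4}\}.$$

*Comparing histories with nearly equal states.* For each dyadic $\delta\in[n^{-1/2},1/2]$, round $\vartheta$ to a grid in $\Theta$ of mesh $\delta$. At the rounded value, compute the state and its parameter gradient $Z_t$ from the last $\ell=\lceil C_0\log(1/\delta)\rceil$ slots. Here $C_0$ is chosen so that both truncation errors are at most $\delta^2$.

Let $B_t$ be the left endpoint of the bin of width $\delta$ that contains this state. Let $\bar Z_b$ be the mean of $Z_t$ over the slots $t>\ell$ with $1_t=1$ and $B_t=b$. Define
$$\hat\Psi_\delta(\vartheta)=\frac1n\sum_{t>\ell}1_tY_t\,(Z_t-\bar Z_{B_t}),\qquad \mathcal M_n(\vartheta)=\max_\delta\frac{|\hat\Psi_\delta(\vartheta)|}{\delta}.$$
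The estimator $\hat\theta_n$ minimises $\mathcal M_n$ over $\hat\Theta$. It uses only the log and the constants $L,\eta$.

### 5.2 The rate theorem

**Theorem 2 (Root-$n$ estimation).** *Fix any policy satisfying (P) and (M), and any transfer matrix.*

*(a) For every $g\in\mathcal G$ and almost every $\Lambda_i$ with $h_i>\chi_i$,*
$$\hat\theta_n-\theta=O_P(n^{-1/2}).$$

*(b) Suppose $h_i<\chi_i$ at $(\Lambda_i,g)$. Let $\hat\Lambda_n$ be any estimator, possibly using the policy and the transfer matrix. There are links $\tilde g\in\mathcal G$, arbitrarily close to $g$ in $C^2$, such that*
$$\liminf_{n\to\infty}P_{\Lambda,\tilde g}\big(\sqrt n\,|\hat\Lambda_n-\Lambda|\le M\big)=0$$
*for almost every $\Lambda$ in an interval around $\Lambda_i$ and every $M$.*

The proof is in Appendix C. Both parts concern fixed parameter values, so the guarantee in (a) is exactly what (b) excludes.

## 6. Discussion

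**What excitation means here.** Designed blocks and varied intensities are not needed to estimate the rates. A schedule that nobody planned suffices if its entropy exceeds the dissipation. Conversely, repeating a fixed cycle of blocks with rare deviations produces little entropy, however well the blocks were chosen.

**Structural and practical identifiability.** For single-concept items, the rates remain structurally identifiable within $\mathcal G$ below the threshold, provided two activities act differently. Appendix C.1 proves this from arbitrarily long runs of one activity. The boundary concerns the rate at which a log reveals them. Below it, any Fisher information about forgetting reported by a logistic fit is due to the restriction on the curve.

**Limitations.** The theorems exclude a null set of forgetting rates, which may depend on the policy, the transfer matrix and the links. Ties in $\Phi$ are not treated, nor are adaptive policies with multi-concept items. The estimator covers single-concept items only. We do not bound the size of the information above the threshold or find the best rate below it. Slots have equal length, and the stochastic term of [1] is set to zero, as it is there.

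## 7. Conclusion

With an unknown response curve, the information in a passive log about forgetting is decided by a comparison of entropy with dissipation. The concepts that minimise $h_R-\chi_R$ have their practice histories stored exactly in the state, and their forgetting rates have zero information. The rates of all other concepts have positive definite information. For single-concept items, this is also the boundary of root-$n$ estimation.

## Appendix A. Proof of Lemma 1

### A.1 A regularity criterion

On $\mathbb R^{1+r}$, with coordinates $(t,\xi_0,\dots,\xi_{r-1})$, put
$$V_1=\partial_t+\sum_{l=0}^{r-2}\xi_{l+1}\partial_{\xi_l},\qquad V_2=\partial_{\xi_{r-1}},\qquad\nabla_H=(V_1,V_2).$$
These are left-invariant generators of a Carnot group of step $r$, whose Haar measure is Lebesgue measure. Balls, dilations and convolution refer to this group. On compact sets its Carnot–Carathéodory distance is at most $C|\cdot|^{1/r}$.

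We use the following facts from [26,27]. There are homogeneous kernels $K_1,K_2$, first derivatives of the fundamental solution of the sub-Laplacian, such that:

- $K_l\in L^p_{\rm loc}$ for some $p>1$;
- $\lambda=\sum_l(V_l\lambda)*K_l$ for every compactly supported distribution $\lambda$;
- each operator $F\mapsto(V_kF)*K_l$ is a singular integral of weak type $(1,1)$.

Let $m$ be a finite measure with compact support. Call $a\in L^1(m;\mathbb R^2)$ *flat* if for every $\varepsilon>0$ there is $C_\varepsilon$ with
$$\Big|\int a\cdot\nabla_H\varphi\,dm\Big|\le C_\varepsilon\|\varphi\|_\infty+\varepsilon\|\nabla_H\varphi\|_\infty\qquad(\varphi\in C_c^\infty).$$
The next lemma is a variant of the criterion in [19,20], and its proof follows their method.

**Lemma A.1.** *The measure $m$ is absolutely continuous on the set where two flat fields are linearly independent.*

*Proof.* Flat fields form a closed subspace of $L^1(m;\mathbb R^2)$. By the product rule, this subspace is stable under multiplication by smooth functions, and hence by bounded Borel functions.

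If the lemma fails, there is a compact Lebesgue-null set $N$ with $m(N)>0$ on which the matrix of the two fields has a bounded inverse. Then $(1_N,0)$ and $(0,1_N)$ are flat. Let $\lambda$ be the normalised restriction of $m$ to $N$. By the Hahn–Banach theorem, for every $\varepsilon>0$,
$$V_l\lambda=\sigma_l+\sum_kV_kR_{lk}, \tag{A.1}$$
where $\sigma$ and $R$ are finite measures and $\|R\|\le\varepsilon$.

Choose $\rho>0$ with $\rho\|\sigma\|\le\varepsilon$. Cover $N$ by balls of radius $\rho$ whose doubles have bounded overlap. Summing over the cover shows that some ball $B$ with $\lambda(B)>0$ satisfies
$$\big(\lambda+\varepsilon^{-1}|R|+\varepsilon^{-1}\rho|\sigma|\big)(2B)\le C\lambda(B).$$
Translate and dilate $B$ to the unit ball, and divide by $\lambda(B)$. Then multiply by a fixed cutoff that equals one on the unit ball and is supported in its double. This gives a positive measure $\lambda^\varepsilon$ of mass at least one, carried by a compact null set. It satisfies (A.1) with $\|\sigma^\varepsilon\|\le C$ and $\|R^\varepsilon\|\le C\varepsilon$, and all supports lie in a fixed ball.

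Write $\lambda^\varepsilon=F^\varepsilon+H^\varepsilon$, where
$$F^\varepsilon=\sum_l\sigma_l^\varepsilon*K_l,\qquad H^\varepsilon=\sum_{l,k}(V_kR^\varepsilon_{lk})*K_l.$$
The functions $F^\varepsilon$ are bounded in $L^p_{\rm loc}$, and $H^\varepsilon\to0$ as distributions. Off the null support of $\lambda^\varepsilon$ we have $F^\varepsilon=-H^\varepsilon$. Applying the weak-type bound to left mollifications of $R^\varepsilon$ gives $|\{|F^\varepsilon|>\beta\}|\le C\varepsilon/\beta$ for all $\beta>0$.

So $F^\varepsilon\to0$ in measure, and hence in $L^1_{\rm loc}$. Thus $\lambda^\varepsilon\to0$ as distributions, which contradicts the lower bound on its mass. ∎

### A.2 One concept

**Lemma A.2.** *Let $t=\Lambda_i$ vary in an interval, and let $\mu_t$ be probability measures on histories satisfying (F3). A constant family is allowed, and no invariance is assumed. For almost every $t$, under $\mu_t$, either $x_i$ determines $\omega^i$ or the law of $x_i$ is not singular.*

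*Proof.* Fix $r\ge1$. Put $\Xi^r=(x_i,\partial_tx_i,\dots,\partial_t^{r-1}x_i)$ and $b=\partial_t^rx_i$. Let $\zeta\ge0$ be a smooth cutoff in $t$. Let $m$ be the image of $\zeta(t)\,dt\,\mu_t(d\omega)$ under $(t,\Xi^r)$, and let $\langle\cdot\rangle$ denote conditional expectation given $(t,\Xi^r)$.

We claim that the field $(\langle W\rangle,\langle Wb\rangle)$ is flat for $W=1$ and for $W=b$. Put $F=\zeta W\varphi(t,\Xi^r)$. Since $\partial_t[\varphi(t,\Xi^r)]=V_1\varphi+bV_2\varphi$,
$$\int(\langle W\rangle,\langle Wb\rangle)\cdot\nabla_H\varphi\,dm=\int\mu_t(\partial_tF)\,dt+O(\|\varphi\|_\infty).$$
Move the difference quotient in $t$ from $F$ to $\mu_t$. By (F3), the last integral is bounded by a constant times any chosen Hölder norm of $F$ in $\omega$, taken uniformly in $t$. On histories that agree in $n$ places, $F$ varies by at most
$$Ce^{-cn}\|\varphi\|_\infty+C\min\big(\|\varphi\|_\infty,\ e^{-cn/r}\|\nabla_H\varphi\|_\infty\big).$$
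Bounding the minimum by the geometric mean gives a Hölder norm of at most $C\big(\|\varphi\|_\infty+\|\varphi\|_\infty^{1/2}\|\nabla_H\varphi\|_\infty^{1/2}\big)$. This proves the claim.

The determinant of the two fields is $\langle b^2\rangle-\langle b\rangle^2$. By Lemma A.1 and Fubini's theorem, the following holds for almost every $t$ and all $r$. If $b$ is not almost surely a function of $\Xi^r$, then the law of $\Xi^r$ has a nonzero absolutely continuous part, and so does the law of $x_i$.

Fix such a $t$. The compact sets
$$\{(\omega,\omega'):u_{i\omega_1}\ne u_{i\omega'_1},\ \Xi^r(\omega)=\Xi^r(\omega')\}$$
decrease in $r$. Their intersection is empty by analyticity and (3), so one of them is empty. For that $r$, the vector $\Xi^r$ determines the latest exposure. Inverting (2), it then determines $\Xi^r$ of the shifted history, and by induction all of $\omega^i$.

If $x_i=\Xi^1$ does not determine $\omega^i$ almost surely, take the largest $r$ for which $\Xi^r$ does not. Then $b$ is not a function of $\Xi^r$, so the law of $x_i$ is not singular. ∎

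### A.3 Several concepts

For $R\subset Q$ and $i\in Q\setminus R$, condition on $\mathcal C=(\omega^R,x_{Q\setminus(R\cup\{i\})})$. For an exogenous policy, the conditional laws of $\omega$ do not depend on $\Lambda_i$. For $|Q|=1$, there is no conditioning and (F3) applies.

Both alternatives of Lemma A.2 can be expressed by limits over dyadic partitions, so they are jointly measurable in $\Lambda$ and $\omega$. By Fubini's theorem, for almost every $\Lambda$ the dichotomy holds for all $R$ and $i$ and almost every value of $\mathcal C$.

Take $R=S$ and $i\in T$. The variables $(\mathcal C,x_i)$ are equivalent to $x$, which does not determine $\omega^i$. So, with positive probability, the law of $x_i$ given $\mathcal C$ is not singular.

Let $N$ be a Borel set of values of $(\omega^S,x_T)$ that carries the singular parts of these laws and has null sections in the direction $x_i$. Saturate $N$ under images and preimages by the injective maps $(c,y)\mapsto(j^Sc,f_j(y))$. The result is a countable union and still has null sections. The corresponding event is shift-invariant and does not have full probability. By ergodicity it is null.

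Thus each $x_i$, $i\in T$, has a density given $\omega^S$ and all the other coordinates. By averaging, it also has a density given $\omega^S$ and the preceding coordinates only. The product of these densities is $\varrho$. ∎

## Appendix B. Proof of Lemma 3

### B.1 Small offsets exist

Fix $i\in T$. Write $\omega=w\omega'$ with $|w|=n$, let $\mathcal F$ denote the future activities, and put $a_n=H(w^i\mid x,\mathcal F)$.

Knowing $(w,x,\mathcal F)$ is the same as knowing the state $n$ slots ago and all activities from then on. By the chain rule and stationarity, $a_{n+m}\ge a_n+a_m$. If every $a_n$ vanished, $\omega^i$ would be a function of $(x,\mathcal F)$. By (F1) we could then freeze $\mathcal F$ at a typical value, and $i$ would be decodable. Hence $a_n\ge cn$ for large $n$.

Suppose that every pair with $|\tau|<\varepsilon$ had $w^i=w'^i$. By (7), $w^i$ would be determined by three things: $x$, which fixes $w^S$; the letter counts of $w$; and the cell of $x_T(\omega')$ in a grid of diameter less than $\varepsilon$. This would give $a_n=O(\log n)$, a contradiction.

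So there are pairs with $w^i\ne w'^i$ and arbitrarily small offset. Concatenate one for each $i\in T$ by (8), choosing the rightmost first. This gives a sequence of pairs with $\tau\to0$ and $w^i\ne w'^i$ for all $i\in T$.

### B.2 The closure of the offsets contains an orthant

There are finitely many possible sets $S$, so we fix one. When $w^i\ne w'^i$, the coordinate $\tau_i$ is a nonzero analytic function of $\Lambda_i$, by (3). Discard the null set on which one of these countably many functions vanishes.

Choose a bounded open rational box in each open orthant of $\mathbb R^T$. Let $\mathcal N$ be the closed set of $\Lambda_T$ for which no offset lies in any of these boxes. Let $\Lambda^0$ be a parameter whose decodable set is $S$. We show that $\Lambda^0_T$ is not a density point of $\mathcal N$ with respect to axis-parallel rectangles.

Take the sequence of pairs from B.1 and fix $i\in T$. Deleting the common initial segment of $w^i$ and $w'^i$ does not change $\tau_i$. The remaining lengths $n$ tend to infinity, because $\tau_i\to0$ and no $\tau_i$ is zero. Indexing a subsequence by these lengths, we have
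$$\tau_i(\Lambda_i^0+\zeta)=C_ne^{n\zeta}F_n(\zeta),\qquad C_n\ge e^{n/L},\qquad F_n=\big(f_w(0)-f_{w'}(0)\big)_i.$$

Along a further subsequence, $F_n$ converges uniformly on a complex disc to $x_i(\omega)-x_i(\omega')$, for two histories with different latest exposures. The limit is not identically zero, and it vanishes at $0$ to some order $d\ge1$. By Hurwitz's theorem, $F_n=P_nU_n$ near $0$. Here $P_n$ is a real monic polynomial of degree $d$, and $U_n\to U$ uniformly with $U(0)\ne0$.

Let $M$ exceed the absolute values of all coordinates in the boxes. Since $C_nP_n(0)\to0$, we can choose $r_n>0$ with
$$\max_{[-r_n,r_n]}|C_nU(0)P_n|=M.$$
As $P_n$ is monic, $r_n=O(C_n^{-1/d})$, so $nr_n\to0$. Along a subsequence, $\tau_i(\Lambda_i^0+r_n\zeta)$ therefore converges uniformly on $[-1,1]$ to a polynomial. This polynomial vanishes at $0$ and attains $M$ or $-M$.

Do this for every $i\in T$. The signs select an orthant. Each $\tau_i$ depends only on $\Lambda_i$. Hence, on a fixed positive proportion of the shrinking rectangle centred at $\Lambda^0_T$ with these half-sides, the offset lies in the box of that orthant. This proves the claim.

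By the strong density theorem [28], almost every point of a measurable set is a density point with respect to axis-parallel rectangles. So almost no parameter with decodable set $S$ lies in $\mathcal N$. There are countably many choices of boxes. For almost every such parameter, the closure $\mathcal T$ of the offsets therefore contains an orthant $O$.

### B.3 Conclusion

Exchanging the two words of a pair shows that $-O\subset\mathcal T$. Since $D_z^{-1}O=O$, formula (8) gives $O+\tau\subset\mathcal T$ for every offset $\tau$. Hence $\mathcal T\supset O-O=\mathbb R^T$. ∎

## Appendix C. Proof of Theorem 2

In C.1–C.4 we assume $h_i>\chi_i$. For almost every such $\Lambda_i$, the state $x_\theta$ has a density by Lemmas 1 and 2. With $Z_\theta=\nabla_\theta x_\theta$, Theorem 1 shows that
$$\Sigma=P(J_0=\star)\,E_\star\big[g'(x_\theta)\operatorname{Cov}_\star(Z_\theta\mid x_\theta)\big]$$
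is positive definite. Since $h_i>0$, two activities have different rates. The variables $e_t=1_t(Y_t-g(x_{\theta,t}))$ are martingale differences.

### C.1 Screening

Put $\Delta_t=\tilde g(x_{\vartheta,t})-g(x_{\theta,t})$. The loss of $(\vartheta,\tilde g)$ exceeds that of $(\theta,g)$ by
$$\frac1n\sum_t1_t\Delta_t^2-\frac2n\sum_te_t\Delta_t+O(1/n),$$
where the last term comes from the initial value. The functions $\tilde g\circ x_\vartheta$ have uniform $\varepsilon$-nets of size $e^{O(1/\varepsilon)}$. Azuma's inequality on an $n^{-1/3}$-net shows that the second term is uniformly $O_P(n^{-1/3})$. Hence $P(\theta\in\hat\Theta)\to1$.

By ergodicity and compactness, the first term converges to $E[1_0\Delta_0^2]$ uniformly over $\Theta$ and the $C^1$ closure of $\mathcal G$. If this limit is zero, then $\tilde g(x_\vartheta)=g(x_\theta)$ on all histories, since $\mu$ has full support. Choose two histories on which this common value differs, and prefix $j^l$ to both. The two sides now give differences of exact orders $e^{-l\vartheta_j}$ and $e^{-l\theta_j}$. So $\vartheta=\theta$.

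Consequently there is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, $\hat\Theta$ lies within $\varepsilon_n$ of $\theta$.

### C.2 Fluctuations

Fix $R\ge1$ and assume $|\vartheta-\theta|\le R\delta$. Put
$$m_b=E_\star[Z\mid B=b],\qquad Z_t^\circ=Z_t-m_{B_t},\qquad G_t=1_t\big(g(x_{\theta,t})-g(B_t)\big).$$
Then $G_t=O_R(\delta)$. With $\Psi_\delta(\vartheta)=E[G_0Z_0^\circ]$, we claim that
$$E\big|\hat\Psi_\delta(\vartheta)-\Psi_\delta(\vartheta)\big|\le C_R\,n^{-1/2}. \tag{C.1}$$

*Visits to a bin do not cluster.* There are $\alpha>0$ and $\kappa<1$ such that
$$P(B_l=b\mid\text{slots up to }0)\le C_R(\kappa^l+\delta^\alpha). \tag{C.2}$$
It suffices to consider small $\delta$, so that $\vartheta$ is near $\theta$. Choose activities $j,j'$ with different rates, and $q$ such that $f_j^q([0,L])$ and $f_{j'}^q([0,L])$ are separated by a fixed gap.

Reveal the activities before slot $l$ backwards, in blocks of length $q$. After $k$ blocks, the event $B_l=b$ confines the earlier state to an interval of length at most $3\delta e^{Lqk}$. While this is less than the gap, one of the blocks $j^q,j'^q$ rules the event out. By (P) and (F1), each has conditional probability bounded below. This proves (C.2).

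Let $p_b=P(1_0=1,B_0=b)$. Let $W_t$ be a bounded function of $J_{t-\ell},\dots,J_t$ that vanishes unless $1_t=1$ and $B_t=b$. Bound its covariances by (C.2) at lags up to $\ell+1$, and by (F2) beyond. Since $\ell\delta^\alpha$ is bounded,
$$\operatorname{Var}\sum_tW_t\le C_R\,np_b. \tag{C.3}$$

*Decomposition.* Write $t\in b$ for the slots with $1_t=1$ and $B_t=b$, and let $n_b$ be their number. Set $\bar Z_b=m_b$ for an empty bin. Since $\sum_{t\in b}(Z_t-\bar Z_b)=0$,
$$n\hat\Psi_\delta=\sum_te_tZ_t^\circ+\sum_tG_tZ_t^\circ-\sum_b\Big(\sum_{t\in b}G_t\Big)(\bar Z_b-m_b)-\sum_b\Big(\sum_{t\in b}e_t\Big)(\bar Z_b-m_b).$$

- The first sum is a martingale of order $\sqrt n$.
- The second has mean $(n-\ell)\Psi_\delta$. By (F2) and the Hölder continuity of $x_\theta$, its variance is $O_R(n(1+\ell\delta^2))=O_R(n)$.
- The third is at most $C_R\delta\sum_b|\sum_{t\in b}Z_t^\circ|$. By (C.3), its mean is $O_R(\sqrt{n\delta})$.
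- For the fourth, use $|\bar Z_b-m_b|\,En_b\le|\sum_{t\in b}Z_t^\circ|+C|n_b-En_b|$. With (C.3) this gives $E|\bar Z_b-m_b|^2\le C_R/(np_b)$. Also $E|\sum_{t\in b}e_t|^2\le np_b$. Each bin thus contributes $O_R(1)$ in mean, and there are $O(\sqrt n)$ bins.

This proves (C.1).

### C.3 The mean

We claim that, as $\delta\to0$ and uniformly in $|\vartheta-\theta|\le R\delta$,
$$\big|\Psi_\delta(\vartheta)+\Sigma(\vartheta-\theta)\big|\le C\delta+o_R(\delta), \tag{C.4}$$
with $C$ independent of $R$. By Taylor's formula,
$$G_0=-1_0\,g'(x_\theta)\,Z_\theta\cdot(\vartheta-\theta)+O(\delta)+O(R^2\delta^2).$$
It is therefore enough to prove that $E_\star[Z_\theta\mid B]\to E_\star[Z_\theta\mid x_\theta]$ in $L^1$.

For continuous $\varphi$ we have $E_\star[\varphi(x_\theta)\mid B]\to\varphi(x_\theta)$ in $L^1$. By approximation this extends to bounded Borel $\varphi$. It remains to show, for $W=Z_\theta-E_\star[Z_\theta\mid x_\theta]$, that
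$$\sum_b\big|E_\star[W;B=b]\big|\to0.$$

Given $\beta>0$, partition the histories into finitely many cylinders $D$ on which $Z_\theta$ varies by at most $\beta/R$. On $D$, for small $\delta$, the binned state equals $x_\theta+c_D+O(\beta\delta)$ for a constant $c_D=O(R\delta)$. Let $B'$ be the bin of $x_\theta+c_D$. Since $x_\theta$ has a density, $P_\star(B\ne B')\le C\beta+o(1)$.

Let $q_D$ be the density of the image of $W1_D\,dP_\star$ under $x_\theta$. Then $\sum_Dq_D=0$, and so
$$\sum_b\big|E_\star[W;B'=b]\big|\le\sum_D\|q_D(\cdot-c_D)-q_D\|_{L^1}\to0.$$
Letting $\beta\to0$ proves (C.4).

### C.4 Proof of part (a)

We have $|\Psi_\delta(\theta)|\le C\delta$. Summing (C.1) over the dyadic scales gives
$$E\,\mathcal M_n(\theta)\le C+C\sum_\delta\frac1{\delta\sqrt n}\le C'.$$

Now fix $R$ and $M\ge R$. For each $\vartheta$ with $Mn^{-1/2}\le|\vartheta-\theta|\le\varepsilon_n$, choose the dyadic $\delta$ with $R\delta/2<|\vartheta-\theta|\le R\delta$. For large $n$, (C.4) gives $|\Psi_\delta(\vartheta)|\ge(cR-C)\delta$, where $c>0$ and $C$ do not depend on $R$.

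Only $C_R$ rounded values of $\vartheta$ occur at each scale. By (C.1) and Markov's inequality, the probability that $|\hat\Psi_\delta-\Psi_\delta|>\delta$ at any of them is at most
$$C_R\sum_{\delta\ge M/(R\sqrt n)}\frac1{\delta\sqrt n}\le\frac{C_R'}M.$$
Outside this event, $\mathcal M_n(\vartheta)\ge cR-C-1$ for all these $\vartheta$. Combining this with C.1, for large $R$,
$$\limsup_nP\big(\sqrt n\,|\hat\theta_n-\theta|\ge M\big)\le\frac{C'}{cR-C-1}+\frac{C'_R}M.$$
Choose $R$ large and then $M$ large. ∎

### C.5 Proof of part (b)

By (F1), we may start the log from a fixed past. Entropy rate is upper semicontinuous and $\chi_i$ is continuous, so the condition $h_i<\chi_i$ is open in $(\Lambda,g)$.

Define a prior $\Pi$ on $z=(\Lambda,U)$ as follows. Take $\Lambda$ uniform on a short interval around $\Lambda_i$. Take the link $g_U(x)=g(x)+\sum_{k\ge0}\gamma_kU_kx^k$, with $U_k$ independent and uniform on $[-1,1]$. Choose $\gamma_k>0$ so small that all these links lie in $\mathcal G$, are as close to $g$ as required, and keep $h_i<\chi_i$.

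Fix $M$ and put $\pi_n(z)=P_z(\sqrt n\,|\hat\Lambda_n-\Lambda|\le M)$. We show that $\int\pi_n\,d\Pi\to0$.

For a polynomial $\varphi$, replace $(\Lambda,g_U)$ by $(\Lambda+an^{-1/2},\ g_U-an^{-1/2}\varphi)$. By the chain rule and (F2), the Kullback–Leibler divergence between the two laws of the log has upper limit at most
$$Ca^2\,\big\|g_U'(x)\,\partial_\Lambda x-\varphi(x)\big\|^2_{L^2(\mu_z)}.$$
By Theorem 1(b) and Fubini's theorem, $g_U'(x)\,\partial_\Lambda x$ is a function of $x$ for $\Pi$-almost every $z$. The norm can then be made arbitrarily small by a polynomial with rational coefficients.

Fix an integer $N$. Let $\Delta_n^\varphi$ be the above shift of $z$, with $a=3M$. By Pinsker's inequality, almost all of the prior space splits into countably many Borel sets $\mathcal A_\varphi$ with the following property. For $z\in\mathcal A_\varphi$ and all large $n$, the laws at $z$ and $z+l\Delta_n^\varphi$ are within $1/N$ in total variation, for $0\le l<N$.

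The $N$ corresponding events of accurate estimation are disjoint. Hence, eventually,
$$\sum_{l<N}\pi_n(z+l\Delta_n^\varphi)\le2.$$

Extend $\pi_n$ by zero outside the support of $\Pi$ and integrate over $\mathcal A_\varphi$. The shifts tend to zero and move a fixed finite set of coordinates. By continuity of translation in $L^1$, each term integrates to $\int_{\mathcal A_\varphi}\pi_n\,d\Pi+o(1)$. Thus
$$\limsup_n\int_{\mathcal A_\varphi}\pi_n\,d\Pi\le\frac{2\,\Pi(\mathcal A_\varphi)}N.$$
Summing over $\varphi$ and letting $N\to\infty$ gives $\int\pi_n\,d\Pi\to0$.

By Fatou's lemma, $\liminf_n\pi_n(z)=0$ for $\Pi$-almost every $z$, simultaneously for all integers $M$. By Fubini's theorem, almost every $g_U$ has the property stated in (b). ∎
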